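\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\setlist[enumerate]{label=$(\roman*)$,leftmargin=.5in}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DS}{\mathscr{S}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Scoring Functions that are Robust to their own\\ Optimal Transport Divergence}
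\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring function induces a Monge-Kantorovich (MK) divergence, and thus a ball around every reference distribution. We ask for which scores a forecaster who minimises the worst-case expected score over this ball still reports the functional that the score elicits. For continuous submodular scores on the real line with finite worst case, we prove that this happens exactly when the score is the $p$-th power of an unbounded asymmetric length. No differentiability, homogeneity, or translation invariance is assumed. For every other score of a strictly internal functional, such as the mean or an expectile, the robust forecast fails to be elicitable at all sufficiently small radii. For regular multivariate scores, the lengths become Finsler distances.

As applications, we show that the squared 2-Wasserstein distance is, up to a factor, the only Bregman-Wasserstein divergence on the line that leaves the mean unchanged, and that expectiles are the only convex risk measures left unchanged by one of their MK divergences.
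\end{abstract}

\noindent\textbf{Key words.} Optimal transport, scoring functions, elicitability, distributionally robust optimisation, expectiles, Bregman-Wasserstein divergence

\section{Introduction}

This work studies point forecasts under model ambiguity when one scoring function measures both the error of the forecast and the error of the model. Pesenti and Vanduffel \cite{PV} use a score $S$ for a functional $T$ as the cost in an optimal transport (OT) problem, and obtain an asymmetric Monge-Kantorovich (MK) divergence $\DS$. Balls in these divergences, notably in the Bregman-Wasserstein (BW) divergences that belong to the mean, serve as ambiguity sets in risk management and portfolio choice \cite{PV,PVYY,LVB}. Consider now a forecaster who is evaluated with $S$, and who only knows that the true distribution $G$ satisfies $\DS(G,F)\le\ep$. Her minimax forecast is a new functional $T_\ep(F)$. For which scores is it still $T(F)$? If it is not, can it at least be elicited, and hence backtested, with some other score?

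For symmetric costs, several related results are known. The worst-case root mean squared error over a 2-Wasserstein ball is the nominal one plus a multiple of the radius \cite{BKM}, so the mean is unchanged. Quantiles are unchanged under 1-Wasserstein ambiguity, whereas expectiles move under 2-Wasserstein ambiguity \cite{FLT}. First-order shifts of optimisers are computed in \cite{BDOW}, and robust versions of elicitable functionals under Kullback-Leibler ambiguity are studied in \cite{MP}. For general costs, \cite{CLT} give sufficient conditions for a closed formula for the worst-case value. The closest converse that we know of is due to Wu, Li, and Mao \cite{WLM}. They fix $p$, take the $p$-th power of a norm as cost, and determine the convex Lipschitz functions $\ell$ for which the loss $\ell^p$ admits such a formula. In our problem the cost is tied to the loss and is itself unknown, no exponent is given, and nothing is assumed about the form of the worst-case value. The only information is where its minimum lies.

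We call a score \emph{self-robust} if $T_\ep=T$ for all $\ep>0$. On the real line we consider continuous scores for which the comonotonic coupling is optimal and the worst case is finite, and prove that the self-robust ones are exactly
\begin{equation}\label{eq:power}
S(z,y)=\big(a(y)-a(z)\big)_+^p+\big(b(z)-b(y)\big)_+^p\,,
\end{equation}
where $p\ge1$ and $a,b$ are increasing and suitably unbounded (Theorem \ref{thm:main}). The exponent emerges in the proof from an index of regular variation. Furthermore, if $T$ is strictly internal, as are the mean, the expectiles, and the entropic risk measure, then robustification either changes nothing or destroys elicitability at every sufficiently small radius (Theorem \ref{thm:elicit}). Under regularity conditions, the self-robust multivariate scores are the powers of Finsler distances whose shortest paths can be prolonged indefinitely (Theorem \ref{thm:multi}). Finally, although a strictly internal functional has infinitely many MK divergences, at most one of them, up to a factor, is self-robust. Among convex risk measures, only the expectiles have one.

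Section \ref{sec:setup} introduces robust forecasts and collects the tools from elicitability and OT. Section \ref{sec:char} contains the three characterisations. Their consequences for BW balls and for law-invariant risk measures are derived in Section \ref{sec:app}.

\section{Robust forecasts under Monge-Kantorovich divergences}\label{sec:setup}

\subsection{Scoring functions and elicitability}

Let $\A\subseteq\R$ be an open interval, which contains both forecasts and outcomes, and let $\M$ be the class of finitely supported distributions on $\A$. Working with this small class strengthens our necessity results. For a function $f$ on $\A^2$ we write $f(z,F):=\int f(z,y)\,\dd F(y)$. A score $S\colon\A^2\to[0,\infty)$ elicits the, possibly set-valued, functional
\[
T(F):=\argmin_{z\in\A}S(z,F)\,,\qquad F\in\M\,.
\]
Unless stated otherwise, all scores satisfy the following conditions.

\begin{assumption}[Scores on the real line]\label{asm}\leavevmode
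\begin{enumerate}
\item $S$ is continuous, and $S(z,y)=0$ if and only if $z=y$.
\item $S$ is submodular, i.e., $S(z,\cdot)-S(v,\cdot)$ is non-decreasing whenever $z<v$.
\item $T(F)$ is a point or an interval for all $F\in\M$.
\item For all $z,y\in\A$ there is a $C$ such that $S(z,x)\le C\big(1+S(y,x)\big)$ for all $x\in\A$.
\end{enumerate}
\end{assumption}

Condition $(ii)$ is the property that makes the comonotonic coupling optimal, see \cite{PV}. Condition $(iii)$ holds for every strictly consistent score, and $(iv)$ is equivalent to finiteness of the worst-case scores \eqref{eq:R} below. The assumption covers Bregman, expectile, and entropic scores with differentiable strictly convex generator, generalised piecewise linear scores with continuous strictly increasing generator, and the usual scores of $L^p$-quantiles.

Conditions $(i)$ and $(ii)$ give
\begin{equation}\label{eq:super}
S(z,x)\ge S(z,y)+S(y,x)\qquad\text{whenever $y$ lies between $z$ and $x$.}
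\end{equation}
Thus $S$ increases strictly when one argument moves away from the other, and $T(F)$ is a non-empty compact subset of the convex hull of the support of $F$.

\begin{definition}[Elicitability and convex level sets]
A set-valued functional $\tilde T$ on $\M$ is \emph{elicitable} if $\tilde T(F)=\argmin_z\tilde S(z,F)$ for some function $\tilde S\colon\A^2\to\R$, on which no conditions are imposed. It has \emph{convex level sets} if $\{F\in\M: z\in\tilde T(F)\}$ is convex for each $z$.
\end{definition}

Elicitable functionals have convex level sets, because expected scores are linear in $F$ \cite{Osband,Gneiting}. The next lemma takes the place of differentiability assumptions. Related convexifications of scores are the canonical links of \cite{RW} and the construction in \cite{FF}.

\begin{lemma}[Convex parametrisation]\label{lem:convex}
There is an increasing homeomorphism $\sigma$ from $\A$ onto an open interval such that $S(\sigma^{-1}(\cdot),y)$ is convex for every $y\in\A$.
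\end{lemma}

\begin{proof}
Let $u<x$. On $[u,x]$ we can write $S(\cdot,x)=f(S(\cdot,u))$ with $f$ continuous and strictly decreasing. If $f$ were not convex, then a line of slope $-c<0$ would support $f$ from below at two points and at no point between them. For $F\propto\delta_x+c\,\delta_u$, the set $T(F)$ would then not be an interval. Hence $f$ is convex.

Denote by $\mu_y$ the Stieltjes measure $|\dd_zS(z,y)|$, which is atomless and has full support. On $(u,x)$ we have $\mu_x=|f_+'(S(\cdot,u))|\,\mu_u$, and this density is positive, right-continuous, and non-increasing. Choose a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ tending to the two ends of $\A$, and set $\mu:=\mu_{t_{j-1}}$ on $[t_j,t_{j+1})$. Two outcomes on the same side of a point can both be compared with an outcome on the other side. Therefore $\mu_y=e^{k_y}\mu$ on $\A\setminus\{y\}$, where $k_y$ is right-continuous and locally of bounded variation, and
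\begin{equation}\label{eq:order}
\dd k_x\le\dd k_u\quad\text{on }(u,x)\,,\qquad\text{for all }u<x\,.
\end{equation}
On $J=[t_j,t_{j+1})$ define $\nu_0:=\dd k_{t_{j+2}}$ and
\[
\nu:=\nu_0+\bigvee_{x\in\A}\Id_{(-\infty,x)}\,(\dd k_x-\nu_0)^+,
\]
with the supremum taken in the lattice of positive measures. By \eqref{eq:order}, on $J\cap(u,\infty)$ the measure $\dd k_u-\nu_0$ is positive and dominates each term of the supremum. Taking $u=t_{j-1}$ shows that $\nu$ is finite on $J$. We thus obtain a locally finite signed measure $\nu$ on $\A$ such that, for every $y$, we have $\dd k_y\le\nu$ to the left of $y$ and $\nu\le\dd k_y$ to the right of $y$.

Let $k$ be right-continuous with $\dd k=\nu$, and let $\dd\sigma=e^k\mu$. The derivative of $S(\cdot,y)$ with respect to $\sigma$ is $-e^{k_y-k}$ to the left of $y$ and $e^{k_y-k}$ to the right of $y$. It is therefore non-decreasing.
\end{proof}

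Assumption \ref{asm}, the form \eqref{eq:power}, and the notions defined below are preserved when forecasts and outcomes are both relabelled by $\sigma$. In proofs we may thus take $S$ to be \emph{convex in its first argument}. In that case we set
\[
W(z,y):=-\partial_z^+S(z,y)\,,
\]
where $\partial^+$ is the right derivative. The function $W$ is non-decreasing in $y$, non-increasing and right-continuous in $z$, and has the strict sign of $y-z$ for $y\ne z$. Moreover, every $z_0\in\A$ has a neighbourhood $U$ such that, for some $C$,
\begin{equation}\label{eq:lip}
|S(z,x)-S(y,x)|\le C\,|z-y|\,\big(1+S(y,x)\big)\,,\qquad z,y\in U,\ x\in\A\,.
\end{equation}
Indeed, by $(iv)$ the convex functions $S(\cdot,x)/(1+S(z_0,x))$ are uniformly bounded near $z_0$, hence uniformly Lipschitz on some $U$. Shrinking $U$ then ensures $1+S(z_0,x)\le2(1+S(y,x))$.

We use the following one-sided form of Osband's principle \cite{Osband,Gneiting}.

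\begin{lemma}[Osband's principle]\label{lem:osband}
Let $S$ be convex in its first argument, let $u<y$, and define the right-continuous function $\rho:=-W(\cdot,y)/W(\cdot,u)>0$ on $(u,y)$. Every $z\in(u,y)$ lies in $T(F_z)$, where $F_z\propto\delta_y+\rho(z)\delta_u$. If $\tilde S$ is real-valued and every $z\in(u,y)$ minimises $\tilde S(\cdot,F_z)$, then for $u<z<v<y$
\begin{equation}\label{eq:osband}
\rho(v)\big(\tilde S(v,u)-\tilde S(z,u)\big)\le\tilde S(z,y)-\tilde S(v,y)\le\rho(z)\big(\tilde S(v,u)-\tilde S(z,u)\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
The convex function $S(\cdot,F_z)$ has right derivative zero at $z$. The two inequalities restate $\tilde S(v,F_v)\le\tilde S(z,F_v)$ and $\tilde S(z,F_z)\le\tilde S(v,F_z)$.
\end{proof}

\subsection{Self-robust scores}\label{sec:self}

This subsection only uses Assumption \ref{asm}~$(i)$, and $\A$ may be any open subset of $\R^n$. The MK divergence induced by $S$ is \cite{PV}
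\[
\DS(G,F):=\min\big\{\E[S(Y,X)]\;:\;X\sim G,\ Y\sim F\big\}\,.
\]
As in \cite{PV}, the reference distribution of a ball is the second argument.

\begin{definition}[Self-robust score]
For $F\in\M$ and $\ep\ge0$, the \emph{worst-case score} and the \emph{robust functional} are
\begin{equation}\label{eq:R}
R_\ep(z,F):=\sup\big\{S(z,G)\,:\,\DS(G,F)\le\ep\big\}\,,\qquad T_\ep(F):=\argmin_{z\in\A}R_\ep(z,F)\,,
\end{equation}
where $G$ ranges over all distributions on $\A$. The score $S$ is \emph{self-robust} if $T_\ep(F)=T(F)$ for all $F\in\M$ and $\ep>0$.
\end{definition}

For $\lambda>1$ we define the \emph{penalised score}
\begin{equation}\label{eq:pen}
S^\lambda(z,y):=\sup_{x\in\A}\big\{S(z,x)-\lambda\,S(y,x)\big\}\in[0,\infty]\,.
\end{equation}
It is convex and non-increasing in $\lambda$, and satisfies $S^\lambda\ge S$ and $S^\lambda(y,y)=0$. The next lemma is an elementary case of the duality in \cite{BM,GK}.

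\begin{lemma}[Duality]\label{lem:dual}
For $F\in\M$, the map $\ep\mapsto R_\ep(z,F)$ is concave and non-decreasing, and
\begin{equation}\label{eq:dual}
S^\lambda(z,F)=\sup_{\ep\ge0}\big\{R_\ep(z,F)-\lambda\ep\big\}\,.
\end{equation}
Hence, if $S$ is self-robust, then every $z\in T(F)$ minimises $S^\lambda(\cdot,F)$ for all $\lambda>1$.
\end{lemma}

\begin{proof}
Concavity follows by mixing couplings. The right-hand side of \eqref{eq:dual} is the supremum of $\E[S(z,X)-\lambda S(Y,X)]$ over all pairs with $Y\sim F$ and $\E[S(Y,X)]<\infty$. It is computed separately on each atom of $F$.
\end{proof}

Let $d\colon\A^2\to[0,\infty)$ satisfy the triangle inequality $d(z,x)\le d(z,y)+d(y,x)$; symmetry is not required. We call $d$ an \emph{extendable distance} if for all $z,y\in\A$ and $t>0$ there is an $x\in\A$ with
\[
d(y,x)=t\qquad\text{and}\qquad d(z,x)=d(z,y)+t\,.
\]
The following argument is well known in robust optimisation, see \cite{BKM,WLM,CLT}.

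\begin{proposition}[Powers of extendable distances]\label{prop:suff}
If $S=d^p$ for an extendable distance $d$ and some $p\ge1$, then
\begin{equation}\label{eq:formula}
R_\ep(z,F)=\big(S(z,F)^{1/p}+\ep^{1/p}\big)^p\,,\qquad z\in\A,\ F\in\M,\ \ep>0\,.
\end{equation}
In particular, $S$ is self-robust.
\end{proposition}

\begin{proof}
The triangle inequality and Minkowski's inequality give ``$\le$''. If $S(z,F)>0$, equality is attained by extending from each atom $y$ with $t=(\ep/S(z,F))^{1/p}\,d(z,y)$. Otherwise $F=\delta_z$, and we take $t=\ep^{1/p}$.
\end{proof}

For later use, note that for $p,\lambda>1$ the function $k\mapsto(1+k)^p-\lambda k^p$ has a unique maximiser on $[0,\infty)$. The maximiser and the maximum are
\begin{equation}\label{eq:mp}
k_p(\lambda):=\big(\lambda^{1/(p-1)}-1\big)^{-1}\qquad\text{and}\qquad m_p(\lambda):=\big(1+k_p(\lambda)\big)^{p-1}.
\end{equation}
For $p=1$ the maximum is $m_1(\lambda):=1$.

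\section{Characterisation of self-robust scores}\label{sec:char}

This section establishes converses to Proposition \ref{prop:suff}. We first classify the self-robust scores on the real line, then weaken self-robustness to elicitability of $T_\ep$, and finally turn to higher dimensions.

\subsection{Power scores}

\begin{definition}[Power score]
A \emph{power score} of order $p\ge1$ is a score of the form \eqref{eq:power}, where $a,b\colon\A\to\R$ are continuous and strictly increasing, and where the conditions
\begin{equation}\label{eq:unb}
\sup a=+\infty\,,\qquad\inf b=-\infty
\end{equation}
both hold if $p>1$, and at least one of them holds if $p=1$.
\end{definition}

For $p=1$, the choice $a=\alpha g$, $b=(1-\alpha)g$ with unbounded $g$ gives generalised piecewise linear scores of the $\alpha$-quantile, and $a'=\Lambda$, $b'=1-\Lambda$ gives the $\Lambda$-quantile score considered in \cite{PV}. For $p>1$, linear $a$ and $b$ on $\R$ give the scores that define expectiles \cite{NP} and $L^p$-quantiles \cite{Chen}.

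\begin{theorem}[Self-robust scores]\label{thm:main}
Under Assumption \ref{asm}, the following are equivalent:
\begin{enumerate}
\item $S$ is self-robust;
\item $S$ is a power score;
\item formula \eqref{eq:formula} holds for some $p\ge1$.
\end{enumerate}
\end{theorem}

Thus, if ambiguity never changes the best forecast, then it never changes the ranking of any two forecasts. The core of the theorem is the next result, which we prove in Section \ref{sec:key}.

\begin{proposition}[Consistent penalised scores]\label{prop:key}
Suppose that for every $\lambda>1$ and every two-point distribution $F$, each $z\in T(F)$ minimises $S^\lambda(\cdot,F)$. Then $S$ has the form \eqref{eq:power} with $p\ge1$ and continuous strictly increasing $a,b$. If $p>1$, both conditions in \eqref{eq:unb} hold.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $(ii)$. Then $S=d^p$, where $d(z,y)=(a(y)-a(z))_++(b(z)-b(y))_+$ satisfies the triangle inequality. If $p>1$, then $d$ is extendable by \eqref{eq:unb}, and Proposition \ref{prop:suff} gives $(iii)$. If $p=1$, the triangle inequality gives $R_\ep(z,F)\le S(z,F)+\ep$. Suppose that $\sup a=\infty$, the other case being symmetric. For $x$ close to $\sup\A$, set $\eta:=\ep/\int S(y,x)\,\dd F(y)$ and $G:=(1-\eta)F+\eta\delta_x$. Then $\DS(G,F)\le\ep$, and $S(z,G)\to S(z,F)+\ep$ as $x\uparrow\sup\A$. So $(iii)$ holds again.

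Clearly $(iii)$ implies $(i)$.

Assume $(i)$. By Lemma \ref{lem:dual} and Proposition \ref{prop:key}, it remains to exclude that $p=1$ and both conditions in \eqref{eq:unb} fail. In that case each $S(y,\cdot)$ is bounded. For $y_1\ne y_2$ and large $\ep$, the balls around $\delta_{y_1}$ and $\delta_{y_2}$ both contain every distribution. Then $T_\ep(\delta_{y_1})=T_\ep(\delta_{y_2})$, which contradicts $(i)$.
\end{proof}

\subsection{Consistent penalised scores}\label{sec:key}

By Osband's principle, the slopes of $S^\lambda$ and $S$ differ by a factor $M_\lambda(z)$. We show that this factor is either trivial or determines all maximisers in \eqref{eq:pen}, and that in the second case it forces a power law.

\begin{proof}[Proof of Proposition \ref{prop:key}]
By Lemma \ref{lem:convex} we may assume that $S$, and thus $S^\lambda$, is convex in its first argument. Let $z<y$. For $x<y$, submodularity gives $S(z,x)-\lambda S(y,x)<S(z,y)$, so only the points $x\ge y$ matter in \eqref{eq:pen}. For $z<y<y'$, a point $x\in[y,y']$ contributes at most $S(z,y')$ to $S^\lambda(z,y)$, and a point $x>y'$ has $S(y,x)\ge S(y',x)$. Hence $S^\lambda(z,y)\le S^\lambda(z,y')$. The symmetric statements hold to the left of $z$.

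\step{Step 1: $S^\lambda$ is finite for all $\lambda>1$.}
Fix $\lambda$, and call an open interval $J$ good if $S^\lambda<\infty$ on $J^2$. By \eqref{eq:lip}, each point lies in a good interval. Let two good intervals share a point $z_0$, and let $J$ be their union, so that $S^\lambda(z_0,\cdot)<\infty$ on $J$. Given $z,y'\in J$, choose $u<y$ in $J$ with $z,y'\in(u,y)$, and take $F_z$ from Lemma \ref{lem:osband}. Then $S^\lambda(z,F_z)\le S^\lambda(z_0,F_z)<\infty$. So $S^\lambda(z,u)$ and $S^\lambda(z,y)$ are finite, and by monotonicity so is $S^\lambda(z,y')$. Hence $J$ is good. Covering compact intervals by finitely many good ones shows that $\A$ is good.

\step{Step 2: The multiplier.}
Apply \eqref{eq:osband} to $S^\lambda$, divide by $v-z$, and let $v\downarrow z$. The ratio $-\partial_z^+S^\lambda(z,\cdot)/W(z,\cdot)$ takes the same value at $u$ and $y$, for all $u<z<y$. Thus there is a right-continuous function $M_\lambda$ with
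\begin{equation}\label{eq:M}
-\partial_z^+S^\lambda(z,y)=M_\lambda(z)\,W(z,y)\,,\qquad y\ne z\,.
\end{equation}
For $z<y$ we have $S(z,y)=\int_z^yW(v,y)\,\dd v$ and $S^\lambda(z,y)=\int_z^yM_\lambda(v)W(v,y)\,\dd v$. Therefore
\begin{equation}\label{eq:ratio}
M_\lambda(z)=\lim_{y\downarrow z}\frac{S^\lambda(z,y)}{S(z,y)}\,.
\end{equation}
In particular $M_\lambda(z)\ge1$, and $\lambda\mapsto M_\lambda(z)$ is convex and non-increasing on $(1,\infty)$.

Let $\overline W(z):=\sup_xW(z,x)$ and $Z:=\{z:\overline W(z)=\infty\}$. With each point, $Z$ contains all smaller points. For $z\notin Z$ and $v>z$, convexity gives $S(z,x)-S(v,x)\le(v-z)\overline W(z)$ for all $x$, and this bound passes to $S^\lambda$. So $M_\lambda(z)W(z,y)\le\overline W(z)$ for all $y>z$. Taking the supremum over $y$,
\begin{equation}\label{eq:flat}
M_\lambda(z)=1\qquad\text{for all }z\notin Z\,.
\end{equation}
If $Z$ is empty, then $S^\lambda=S$ for all $\lambda>1$. Letting $\lambda\downarrow1$ shows that $S$ satisfies the triangle inequality. Together with \eqref{eq:super}, this gives, with $p=1$,
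\begin{equation}\label{eq:add}
S(z,x)^{1/p}=S(z,y)^{1/p}+S(y,x)^{1/p}\,,\qquad z<y<x\,.
\end{equation}
In Steps 3--6 we assume that $Z\ne\emptyset$, and prove \eqref{eq:add} for some $p>1$.

\step{Step 3: Maximisers.}
For $z<z_0\in Z$, we have $S(z,x)\ge(z_0-z)W(z_0,x)\to\infty$ as $x\uparrow\sup\A$. By Assumption \ref{asm}~$(iv)$,
\begin{equation}\label{eq:coercive}
S(y,x)\to\infty\quad\text{as }x\uparrow\sup\A\,,\qquad\text{for all }y\in\A\,.
\end{equation}
Let $z<y$ and $1<\lambda'<\lambda$. Any $x$ with $S(z,x)-\lambda S(y,x)\ge0$ satisfies
\begin{equation}\label{eq:loc}
(\lambda-\lambda')\,S(y,x)\le S^{\lambda'}(z,y)\,.
\end{equation}
Hence the supremum in \eqref{eq:pen} may be restricted to a compact set, locally uniformly in $z$. We apply Danskin's theorem \cite[Proposition B.25]{Bertsekas}: for a jointly continuous family of convex functions with compact index set, the right derivative of the maximum is the maximum of the right derivatives of the active functions.

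Fix $z\in Z$, and write $g(x):=W(z,x)$ for $x>z$ and $M(\lambda):=M_\lambda(z)$. By Danskin's theorem and \eqref{eq:M}, for all $y>z$ and $\lambda>1$ there is a maximiser $x_{\lambda,y}\ge y$ in \eqref{eq:pen} with
\begin{equation}\label{eq:danskin}
g(x_{\lambda,y})=M(\lambda)\,g(y)\,.
\end{equation}
By \eqref{eq:loc}, $x_{\lambda,y}\to y$ as $\lambda\to\infty$. Choosing $y$ to be a continuity point of $g$ gives $M(\infty)=1$.

We claim that $M(1+)=\infty$. Otherwise, as $g$ is non-decreasing and unbounded, the points $x_{\lambda,y}$ have a limit point $x^*\in\A$ as $\lambda\downarrow1$, and $x^*$ maximises $S(z,\cdot)-S(y,\cdot)$. For $v\in(z,y)$, this function is the sum of the non-decreasing functions $S(z,\cdot)-S(v,\cdot)$ and $S(v,\cdot)-S(y,\cdot)$, so both are constant to the right of $x^*$. Letting $v\downarrow z$, so is $g$, which contradicts $z\in Z$.

As $M$ is convex, the equation $M(\lambda)=\xi$ thus has a unique solution $\lambda=K(\xi)>1$ for each $\xi>1$, and $K$ is continuous and strictly decreasing.

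\step{Step 4: $g$ is a homeomorphism onto $(0,\infty)$.}
By \eqref{eq:danskin}, the range of $g$ contains $(g(y),\infty)$ for each $y>z$. So the monotone function $g$ is continuous. By \eqref{eq:loc} and \eqref{eq:ratio}, $x_{\lambda,y}\to z$ as $y\downarrow z$. With $\lambda=K(2)$, equation \eqref{eq:danskin} gives $g(z+)=2g(z+)$, that is, $g(z+)=0$.

Let $\gamma>0$, write $\{g=\gamma\}=[x_1,x_2]$, and set $\lambda_y:=K(\gamma/g(y))$ for $y\in(z,x_1)$. By \eqref{eq:danskin}, $x_{\lambda,y}\to x_1$ as $\lambda\downarrow\lambda_y$, and $x_{\lambda,y}\to x_2$ as $\lambda\uparrow\lambda_y$. Hence both $x_1$ and $x_2$ attain $S^{\lambda_y}(z,y)$. Suppose that $x_1<x_2$, and let $D:=S(\cdot,x_2)-S(\cdot,x_1)$. Then $D(z)=\lambda_yD(y)$, while $D(z)>0$ and $\partial^+D(z)=g(x_1)-g(x_2)=0$. So $\lambda_y=1+o(y-z)$ as $y\downarrow z$. For $x>x_2$, optimality of $x_2$ reads
\[
\big(S(z,x)-S(y,x)\big)-\big(S(z,x_2)-S(y,x_2)\big)\le(\lambda_y-1)\big(S(y,x)-S(y,x_2)\big)\,.
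\]
Dividing by $y-z$ and letting $y\downarrow z$ gives $g(x)\le g(x_2)$, a contradiction. Thus $g$ is strictly increasing, and \eqref{eq:danskin} yields that
\begin{equation}\label{eq:every}
\text{every $x>y>z$ attains $S^\lambda(z,y)$ for }\lambda=K\big(g(x)/g(y)\big)\,.
\end{equation}

\step{Step 5: A power law.}
Let $\chi\colon(0,\infty)\to(z,\sup\A)$ be the inverse of $S(z,\cdot)$. Set $\omega:=g\circ\chi$, and $c(r,s):=S(\chi(r),\chi(s))$ for $0<r\le s$. By \eqref{eq:every}, $c(r,s')\ge c(r,s)+(s'-s)/K(\omega(s)/\omega(r))$ for all $s,s'>r$. So $c(r,\cdot)$ is convex, and
\begin{equation}\label{eq:c}
c(r,s)=\int_r^s\frac{\dd t}{K\big(\omega(t)/\omega(r)\big)}\,.
\end{equation}
By the definition of $W$, the concave functions $s\mapsto(s-c(r,s))/(\chi(r)-z)$ converge pointwise to $\omega$ as $r\downarrow0$. Hence $\omega$ is concave, and the derivatives converge wherever $\omega$ is differentiable. With the positive decreasing function $\ell:=1-1/K$, this means that
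\[
\lim_{r\downarrow0}\frac{\ell\big(\omega(s)/\omega(r)\big)}{\chi(r)-z}=\omega'(s)
\]
for all but countably many $s$. The limit is positive, as $\omega$ is concave and strictly increasing. Dividing the relations for two such points $s,s_0$, and using Step 4, we obtain
\[
\lim_{\xi\to\infty}\frac{\ell(\tau\xi)}{\ell(\xi)}=\frac{\omega'(s)}{\omega'(s_0)}\,,\qquad\text{where }\tau=\frac{\omega(s)}{\omega(s_0)}\,.
\]
Karamata's characterisation theorem \cite[Theorem 1.4.1]{BGT} states that if, for a positive measurable $\ell$, the limit on the left exists in $(0,\infty)$ for all $\tau$ in a set of positive measure, then it equals $\tau^{-\kappa}$ for some $\kappa\in\R$ and all $\tau>0$. Here $\kappa\ge0$, since $\ell$ is decreasing. So $\omega^\kappa\omega'$ is constant almost everywhere. As $\omega(0+)=0$, we find $\omega(s)=h(z)\,s^\beta$ with $h(z)>0$ and $\beta=1/(1+\kappa)\in(0,1]$. In other words,
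\begin{equation}\label{eq:eikonal}
W(z,x)=h(z)\,S(z,x)^\beta\,,\qquad x>z\,.
\end{equation}
The exponent $\beta$ depends on $z$ only through the function $\lambda\mapsto M_\lambda(z)$.

\step{Step 6: The exponent is constant.}
Inserting $\omega(s)=h(z)s^\beta$ in \eqref{eq:c} shows that $c$ is homogeneous of degree one. The same is then true of
\[
(r,s)\mapsto S^\lambda\big(\chi(r),\chi(s)\big)=\sup_{t\ge s}\big\{c(r,t)-\lambda\,c(s,t)\big\}\,.
\]
By \eqref{eq:ratio}, $M_\lambda$ is constant on $(z,\sup\A)$. Since $z\in Z$ can be taken arbitrarily close to $\inf\A$, the function $M_\lambda$ is constant on $\A$. This constant exceeds one for $\lambda$ close to one, so \eqref{eq:flat} gives $Z=\A$. Therefore \eqref{eq:eikonal} holds for all $z<x$, with a single $\beta$.

Fix $y<x$. If $\beta=1$, then the continuous function $\log S(\cdot,x)-\log S(\cdot,y)$ has right derivative zero to the left of $y$, and is thus constant there. This is impossible, as it tends to infinity at $y$. So $\beta<1$. In the same way, $S(\cdot,x)^{1-\beta}-S(\cdot,y)^{1-\beta}$ is constant to the left of $y$, and equals its limit $S(y,x)^{1-\beta}$. This is \eqref{eq:add} with $p=1/(1-\beta)>1$.

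\step{Step 7: Both sides have the same exponent.}
By \eqref{eq:add}, $S(z,y)=(a(y)-a(z))^p$ for $z<y$, with $a$ continuous and strictly increasing. If $p>1$, then $\sup a=\infty$ by \eqref{eq:coercive}. Applying Steps 1--6 to $S(-z,-y)$ gives $S(z,y)=(b(z)-b(y))^q$ for $y<z$, where $q\ge1$, and $\inf b=-\infty$ if $q>1$. By \eqref{eq:mp}, $S^\lambda=m_p(\lambda)S$ on $\{z<y\}$ and $S^\lambda=m_q(\lambda)S$ on $\{y<z\}$. The multiplier in \eqref{eq:M} is common to both sides, so $m_p=m_q$. As $m_p(\lambda)$ is of exact order $(\lambda-1)^{1-p}$ for $\lambda\downarrow1$, we conclude that $p=q$.
\end{proof}

\subsection{Elicitability of the robust functional}

If $S$ is not self-robust, one may still hope that $T_\ep$ is elicited by a different score. We rule this out for the following class of functionals, which contains the mean, expectiles, $L^p$-quantiles with $p>1$, and the entropic risk measure.

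\begin{definition}[Strictly internal functional]
The functional $T$ is \emph{strictly internal} if $T(F)\subset(u,y)$ whenever the support of $F$ consists of two points $u<y$.
\end{definition}

\begin{theorem}[Elicitability of robust functionals]\label{thm:elicit}
Let $S$ satisfy Assumption \ref{asm}, and let $T$ be strictly internal. Then exactly one of the following holds:
\begin{enumerate}
\item $S$ is a power score of order $p>1$, and $T_\ep=T$ for all $\ep>0$;
\item there is an $\ep_0>0$ such that, for every $\ep\in(0,\ep_0)$, the functional $T_\ep$ does not have convex level sets, and hence is not elicitable.
\end{enumerate}
\end{theorem}

The idea is that mixing $F$ with a point mass at the optimal forecast has the same effect as enlarging the radius.

\begin{proof}
The two cases exclude each other. Suppose that $(ii)$ fails, so that $T_{\ep_n}$ has convex level sets for a sequence $\ep_n\downarrow0$. We take $S$ convex in its first argument, and verify the hypothesis of Proposition \ref{prop:key}.

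\step{Step 1: $S^\lambda(v,z)=o(|v-z|)$ as $v\to z$, for all $\lambda>1$.}
If $S(\cdot,z)$ had a negative left derivative at $z$, then $z\in T((1-t)\delta_z+t\delta_u)$ for $u<z$ and small $t>0$, contradicting strict internality. The right derivative is treated alike. Hence $S(v,z)=o(|v-z|)$.

By \eqref{eq:lip}, $S(v,x)-\lambda S(z,x)\ge0$ implies $S(z,x)=O(|v-z|)$, so all such $x$ tend to $z$ as $v\to z$. For $v$ between $z$ and a fixed $v_0\ne z$, convexity gives
\[
\frac{S(v,x)-\lambda S(z,x)}{|v-z|}\le\frac{S(v_0,x)-S(z,x)}{|v_0-z|}\,.
\]
Thus the upper limit of $S^\lambda(v,z)/|v-z|$, from the side of $v_0$, is at most $S(v_0,z)/|v_0-z|$. Letting $v_0\to z$ proves the claim.

\step{Step 2: Small radii.}
Fix a two-point distribution $F$, and write $r(v,e):=R_e(v,F)$. This function is finite, convex in $v$, and concave in $e$. By Assumption \ref{asm}~$(iv)$, the points $x$ with $S(v,x)\ge\lambda S(y,x)$ tend to $y$ as $\lambda\to\infty$, so $S^\lambda\downarrow S$. Since $r(v,e)\le\lambda e+S^\lambda(v,F)$, we get $r(v,e)\downarrow S(v,F)$ as $e\downarrow0$, locally uniformly in $v$. As $T(F)$ is compact, we may pass to a subsequence and find $z_n\in T_{\ep_n}(F)$ with $z_n\to z^*\in T(F)$.

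We claim that also $z_n\in T_{\ep_n}(\delta_{z_n})$ for large $n$. Fix $u<z^*<y$. By Lemma \ref{lem:osband}, $z_n\in T(G_n)$ for some $G_n$ on $\{u,y\}$, and $S(z_n,G_n)\ge\ep_n$ for large $n$. A mixture $G$ of $G_n$ and $\delta_{z_n}$ then satisfies $z_n\in T(G)$ and $\DS(G,\delta_{z_n})=S(z_n,G)=\ep_n$. For all $v$,
\[
R_{\ep_n}(v,\delta_{z_n})\ge S(v,G)\ge\ep_n\ge R_{\ep_n}(z_n,\delta_{z_n})\,,
\]
which is the claim. By convexity of the level sets,
\begin{equation}\label{eq:mix}
z_n\in T_{\ep_n}\big(tF+(1-t)\delta_{z_n}\big)\,,\qquad t\in(0,1)\,.
\end{equation}

\step{Step 3: $z^*$ minimises $S^\lambda(\cdot,F)$ for all $\lambda>1$.}
Call $e>0$ steep if $\partial_e^+r(z^*,e)>1$, and fix a steep $e$. Comparing with a difference quotient in $e$, which is continuous in $v$, we find $\lambda_0>1$ such that $\lambda(v):=\partial_e^+r(v,e)\ge\lambda_0$ on an open neighbourhood $U$ of $z^*$. By \eqref{eq:dual} and concavity, $S^{\lambda(v)}(v,F)=r(v,e)-\lambda(v)e$.

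Take $n$ so large that $z_n\in U$ and $t:=\ep_n/e<1$, and let $H:=tF+(1-t)\delta_{z_n}$. If $\DS(G,F)\le e$, then $\DS(tG+(1-t)\delta_{z_n},H)\le\ep_n$. Using this fact, then \eqref{eq:mix}, and then \eqref{eq:dual}, we obtain for $v\in U$
\[
t\,r(z_n,e)\le R_{\ep_n}(z_n,H)\le R_{\ep_n}(v,H)\le\lambda(v)\ep_n+S^{\lambda(v)}(v,H)\le t\,r(v,e)+S^{\lambda_0}(v,z_n)\,.
\]
By Step 1, the last term is $o(|v-z_n|)$. So $z_n$ minimises the convex function $r(\cdot,e)$, and in the limit so does $z^*$. It also minimises $r(\cdot,0)$. For $\lambda>1$, the supremum of the continuous concave function $e\mapsto r(z^*,e)-\lambda e$ may be restricted to $e=0$ and the steep $e$. Hence \eqref{eq:dual} gives $S^\lambda(z^*,F)\le S^\lambda(v,F)$ for all $v$.

\step{Step 4: Conclusion.}
Write $F^\theta:=(1-\theta)\delta_u+\theta\delta_y$ for $u<y$ and $\theta\in(0,1)$, and let $z^*(\theta)\in T(F^\theta)$ be the point found above. As $S(\cdot,y)-S(\cdot,u)$ is strictly decreasing on $[u,y]$, we have $\min T(F^{\theta'})\ge\max T(F^\theta)$ for $\theta'>\theta$. Limits of minimisers are minimisers, so $z^*(\theta')\to\max T(F^\theta)$ as $\theta'\downarrow\theta$. By lower semi-continuity of $S^\lambda$, the point $\max T(F^\theta)$ minimises $S^\lambda(\cdot,F^\theta)$. The same holds for $\min T(F^\theta)$ and, by convexity, for all of $T(F^\theta)$.

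Proposition \ref{prop:key} now applies. If $p=1$, then $S(v,z)=S(v,x)-S(z,x)\ge(z-v)W(z,x)$ for $v<z<x$, contradicting Step 1. Thus $S$ is a power score of order $p>1$, and Theorem \ref{thm:main} gives $(i)$.
\end{proof}

The restriction to small radii in $(ii)$ cannot be removed. Consider the Huber score $S(z,y)=f(y-z)$ on $\R$, where $f(t)=t^2/2$ for $|t|\le1$ and $f(t)=|t|-1/2$ otherwise. As $f$ is 1-Lipschitz, $R_\ep(z,F)\le\ep+\int|y-z|\,\dd F(y)$. For $\ep\ge1/2$, moving every atom away from $z$ by $\ep+1/2$ attains this bound. So the robust Huber functional is not elicitable for small $\ep$, but equals the median for all $\ep\ge1/2$. We do not know whether the dichotomy, with $p=1$ allowed, holds without strict internality.

\subsection{Multivariate scores}

In this subsection $\A\subseteq\R^n$ is open and connected, and $W:=-\nabla_zS$. Assumption \ref{asm} is replaced by the following conditions.

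\begin{assumption}[Regular multivariate scores]\label{asm:multi}\leavevmode
\begin{enumerate}
\item $S$ is continuously differentiable and vanishes exactly on the diagonal. For $F\in\M$, every critical point of $S(\cdot,F)$ lies in $T(F)$.
\item As $x$ leaves the compact subsets of $\A$, we have $S(y,x)\to\infty$ and $S(z,x)/S(y,x)\to1$, locally uniformly in $(z,y)$.
\item There are $p>1$ and a continuous $N\colon\A\times\R^n\to[0,\infty)$ such that, as $t\downarrow0$ and locally uniformly in $(z,v)$,
\[
t^{-p}S(z,z+tv)\to N(z,v)^p\,,\qquad t^{1-p}\,W(z,z+tv)\to\nabla_v\big(N(z,v)^p\big)\,.
\]
Each $N(z,\cdot)$ is a possibly asymmetric norm with strictly convex unit ball, and is continuously differentiable away from zero.
\end{enumerate}
\end{assumption}

Condition $(iii)$ holds with $p=2$ for every twice continuously differentiable score whose Hessian in $z$ is positive definite on the diagonal. The \emph{Finsler distance} $d_N(z,y)$ is the infimum of $\int N(\gamma,\dot\gamma)\,\dd t$ over piecewise continuously differentiable curves $\gamma$ in $\A$ from $z$ to $y$.

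\begin{theorem}[Self-robust multivariate scores]\label{thm:multi}
Under Assumption \ref{asm:multi}, $S$ is self-robust if and only if $S=d_N^{\,p}$ and $d_N$ is extendable.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. Let $S$ be self-robust, and fix $\lambda>1$. By $(ii)$, the supremum in \eqref{eq:pen} is attained in a compact set, locally uniformly in $(z,y)$. So $S^\lambda$ is locally Lipschitz. Let $D\subset\A$ be countable and dense. At almost every $z$, all functions $S^\lambda(\cdot,y)$, $y\in D$, are differentiable. Fix such a $z$. Then $-\nabla_zS^\lambda(z,y)=W(z,x_y)$, where $x_y$ is any maximiser in \eqref{eq:pen}.

By $(iii)$, $\langle W(z,z+tv),v\rangle>0$ for $v\ne0$ and small $t$. Hence no half-space through the origin contains all $W(z,y)$, $y\in D$, and these vectors generate $\R^n$ as a convex cone. If a finite sum $\sum c_yW(z,y)$ with $c_y\ge0$ vanishes, then $(i)$ and Lemma \ref{lem:dual} give $\sum c_yW(z,x_y)=0$. Each $y\in D$ has positive weight in some relation of this kind. Adding large multiples of such relations, the implication extends to real coefficients. So there is a matrix $M$ with
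\begin{equation}\label{eq:matrix}
W(z,x_y)=M\,W(z,y)\,,\qquad y\in D\,.
\end{equation}

Let $v\ne0$, take $y=z+tv_t\in D$ with $t\downarrow0$ and $v_t\to v$, and write $x_y=z+tu_t$. Since $S(z,x_y)\ge\lambda S(y,x_y)$, we have $x_y\to z$. The $u_t$ are bounded, for otherwise $(iii)$ would give $S(z,x_y)/S(y,x_y)\to1$ along a subsequence. By $(iii)$ again, each limit point $u$ of $u_t$ maximises $N(z,u)^p-\lambda N(z,u-v)^p$. The triangle inequality for $N$, strict convexity, and \eqref{eq:mp} force $u=(1+k_p(\lambda))v$. Multiplying \eqref{eq:matrix} by $t^{1-p}$ and passing to the limit,
\[
m_p(\lambda)\,\nabla_v\big(N(z,v)^p\big)=M\,\nabla_v\big(N(z,v)^p\big)\,.
\]
These gradients span $\R^n$, so $M$ is $m_p(\lambda)$ times the identity. For $y\in D$, the locally Lipschitz function $S^\lambda(\cdot,y)-m_p(\lambda)S(\cdot,y)$ thus has zero gradient almost everywhere, and it vanishes at $y$. By connectedness and continuity, $S^\lambda=m_p(\lambda)S$ on $\A^2$.

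Let $d:=S^{1/p}$. For $z\ne y\ne x$, choose $\lambda$ with $k_p(\lambda)=d(y,x)/d(z,y)$. Then
\[
S(z,x)\le m_p(\lambda)S(z,y)+\lambda S(y,x)=\big(d(z,y)+d(y,x)\big)^p,
\]
which is the triangle inequality. Next, for $z\ne y$ and any $\lambda>1$, a maximiser $x$ in \eqref{eq:pen} satisfies
\[
m_p(\lambda)\,d(z,y)^p=d(z,x)^p-\lambda d(y,x)^p\le\big(d(z,y)+d(y,x)\big)^p-\lambda d(y,x)^p\le m_p(\lambda)\,d(z,y)^p.
\]
Hence $d(z,x)=d(z,y)+d(y,x)$ and $d(y,x)=k_p(\lambda)d(z,y)$, and $k_p(\lambda)$ ranges over $(0,\infty)$. For $z=y$, the continuous unbounded function $d(z,\cdot)$ takes all positive values. So $d$ is extendable.

It remains to show that $d=d_N$. The triangle inequality and $(iii)$ give $d\le d_N$. Fix $z$, and let $f:=d(z,\cdot)$. For $y\ne z$, the triangle inequality and extendability with $t\downarrow0$ show that $\max\{\langle\nabla f(y),v\rangle:N(y,v)=1\}=1$. The maximiser $v(y)$ is unique, hence continuous in $y$. Along a solution of $\dot\gamma=-v(\gamma)$, $\gamma(0)=y$, which exists by Peano's theorem, $f$ decreases at unit speed. The solution stays in the compact set $\{f\le f(y)\}$, and therefore tends to $z$ at time $f(y)$. Reversing it, and joining it to $z$ by an arbitrarily short segment, gives $d_N(z,y)\le d(z,y)$.
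\end{proof}

In contrast to the real line, the existence of a single exponent has to be assumed when $n\ge2$. For the score $(z_1-y_1)^2+(z_2-y_2)^4$ on $\R^2$, the worst case splits the budget between the two coordinates and applies \eqref{eq:formula} to each. This score is thus self-robust. It is not a power of an extendable distance, because $S^\lambda$ is not a multiple of $S$.

\section{Applications}\label{sec:app}

We return to the real line and to Assumption \ref{asm}.

\subsection{Robust means and expectiles}

For a differentiable strictly convex $\phi\colon\A\to\R$ and $\alpha\in(0,1)$, the score
\begin{equation}\label{eq:expectile}
S(z,y)=\big|\Id_{\{y\le z\}}-\alpha\big|\,\big(\phi(y)-\phi(z)-\phi'(z)(y-z)\big)
\end{equation}
elicits the $\alpha$-expectile \cite{Gneiting}. For $\alpha=1/2$ it elicits the mean, and its MK balls are BW balls.

\begin{corollary}[Bregman and expectile scores]
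For the score \eqref{eq:expectile}, we have $T_\ep=T$ for all $\ep>0$ if $\A=\R$ and $\phi$ is quadratic. In all other cases, $T_\ep$ fails to be elicitable for every sufficiently small $\ep>0$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:elicit}, we have to decide when \eqref{eq:expectile} is a power score of order $p>1$. This is so for quadratic $\phi$ on $\R$. Conversely, assume \eqref{eq:power}, and take $z_1<\dots<z_4$. On $\{y>z_4\}$, the four functions $(a(y)-a(z_i))^p$ lie in the span of $1$, $y$, and $\phi(y)$. So $\sum_ic_i(t-a(z_i))^p=0$ for all large $t$ and some $c\ne0$. Expanding at infinity gives $\binom pj\sum_ic_i\,a(z_i)^j=0$ for $j=0,\dots,3$. As the Vandermonde matrix is invertible, $p=2$. The difference $S(z_1,y)-S(z_2,y)$ is affine in $y>z_2$, so $a$ is affine. Then $\phi$ is quadratic and $b$ is affine, and \eqref{eq:unb} forces $\A=\R$.
\end{proof}

As an illustration, take the Bregman score $S(z,y)=y\log(y/z)-y+z$ on $(0,\infty)$. With $r=\lambda/(\lambda-1)$, one finds $S^\lambda(z,y)=(\lambda-1)y^rz^{1-r}+z-\lambda y$. This score elicits $\E[Y^r]^{1/r}$ instead of the mean.

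\subsection{Law-invariant risk measures}

The optimal coupling does not distinguish between the many MK divergences of an expectile \cite{PV}. Self-robustness does.

\begin{proposition}[Uniqueness]\label{prop:unique}
Let $S$ and $\tilde S$ be self-robust scores that elicit the same functional, and let $S$ have order $p>1$. Then $\tilde S$ is a positive multiple of $S$.
\end{proposition}

\begin{proof}
Let $\tilde S$ be given by $\tilde a,\tilde b,\tilde p$. By \eqref{eq:osband}, for all outcomes $x,y\ne z$, the limit of $(S(z,x)-S(v,x))/(S(z,y)-S(v,y))$ as $v\downarrow z$ does not change when $S$ is replaced by $\tilde S$. For $x,y>z$ this means that
\[
\Big(\frac{a(x)-a(z)}{a(y)-a(z)}\Big)^{p-1}=\Big(\frac{\tilde a(x)-\tilde a(z)}{\tilde a(y)-\tilde a(z)}\Big)^{\tilde p-1}.
\]
Hence $\tilde p>1$, and $\tilde a-\tilde a(z)=C(z)(a-a(z))^r$ to the right of $z$, where $r=(p-1)/(\tilde p-1)$. So $\tilde a$, as a function of $a$, has a finite positive derivative at $a(z')$ for every $z'>z$. The same identity with base point $z'$ then gives $r=1$. Thus $\tilde p=p$ and $\tilde S=C_+S$ on $\{z<y\}$. Likewise $\tilde S=C_-S$ on $\{y<z\}$, and taking $x<z<y$ gives $C_+=C_-$.
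\end{proof}

We write $T[Y]$ for $T(F)$ when $Y\sim F$, and call $T$ translation invariant if $T[Y+h]=T[Y]+h$ for all $h\in\R$.

\begin{theorem}[Risk measures with a self-robust score]
Let $\A=\R$, and let $T$ be single-valued and translation invariant. Then $S$ is self-robust if and only if
\begin{equation}\label{eq:Lp}
S(z,y)=C\,\big|\Id_{\{y\le z\}}-\alpha\big|\,|y-z|^p
\end{equation}
for some $C>0$, $\alpha\in(0,1)$, and $p>1$, in which case $T$ is an $L^p$-quantile. If, in addition, $T$ is the restriction of a law-invariant convex risk measure on $L^\infty$, then $p=2$ and $\alpha\ge1/2$.
\end{theorem}

\begin{proof}
The scores \eqref{eq:Lp} are power scores. Conversely, let $S$ be self-robust, hence a power score. Suppose that $p=1$, and choose $F$ on $\{-1,1\}$ with $T(F)=0$. Shifting $F$ by $h\in(0,1)$ changes $S(\cdot,F)$ near zero only by a constant. So zero remains a local minimiser, and by Lemma \ref{lem:convex} a global one. This contradicts translation invariance. Thus $p>1$.

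By Proposition \ref{prop:unique}, $S(z+h,y+h)=C(h)S(z,y)$. The factor is continuous and multiplicative, so $C(h)=e^{p\gamma h}$ for some $\gamma\in\R$. The increments of $a$ and of $b$ over $[j,j+1]$, $j\in\mathbb Z$, are then proportional to $e^{\gamma j}$. Now $\sup a=\infty$ requires $\gamma\ge0$, and $\inf b=-\infty$ requires $\gamma\le0$. Hence $\gamma=0$, so $a$ and $b$ are affine, which is \eqref{eq:Lp}.

Finally, a convex risk measure that agrees with an $L^p$-quantile on $\M$ agrees with it on $L^\infty$, as both are continuous in the supremum norm. It is then positively homogeneous, hence coherent. By \cite{BKMR}, the only coherent generalised quantiles are the expectiles of level at least $1/2$. Proposition \ref{prop:unique} then gives $p=2$ and $\alpha\ge1/2$.
\end{proof}

In particular, the entropic risk measure has no self-robust score. By Theorem \ref{thm:elicit}, whichever of its scores satisfying Assumption \ref{asm} is used, the resulting robust functional is not elicitable at any sufficiently small radius.

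\end{document}
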